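\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of uniform consistency\\ of chi-squared tests of homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Key words: chi-squared test, homogeneity, uniform consistency, Lindeberg method.

\begin{abstract}
We give a short proof of Ermakov's theorems on two-sample chi-squared tests with a growing
number of cells. One Lindeberg replacement reduces all three of his test statistics, under
the hypothesis and under every alternative, to a sum of squares of independent normal
variables. Uniform consistency follows on the whole $\mathbb{L}_2$-ball of nuisance
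densities. The normal asymptotics of the error probabilities require a condition that is
missing from the original statements. We show that this condition is necessary and sufficient.
\end{abstract}

\section{Introduction}

Normal limits for chi-squared statistics with many cells go back to Steck \cite{steck} and
Morris \cite{morris}. For goodness-of-fit testing, Ermakov \cite{er97,er20} found the
asymptotic power and described the sets of alternatives that these tests detect. In
\cite{er21} he treated the hypothesis of homogeneity, which is our subject.

Let $\Im$ be the set of distribution functions on $[0,1]$. We observe independent samples
$X_1,\dots,X_n$ from $F\in\Im$ and $Y_1,\dots,Y_l$ from $G\in\Im$, and test
$\mathbb{H}_0:F=G$. For a test $K_n$, let $\beta(K_n,F,G)$ be the probability of accepting
$\mathbb{H}_0$, and let $\alpha(K_n,F)=1-\beta(K_n,F,F)$ be the type I error probability.
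Sets of alternatives $\Psi_n\subset\Im\times\Im$ are \emph{uniformly consistent} for $K_n$ if
\begin{equation}\label{uc}
\limsup_{n\to\infty}\ \sup_{(F,G)\in\Psi_n}\bigl[\alpha(K_n,F)+\beta(K_n,F,G)\bigr]<1 .
\end{equation}
For tests whose type I error probability is $\alpha+o(1)$, this is the definition
$\limsup_n\sup_{\Psi_n}\beta<1-\alpha$ used in \cite{er21}.

Theorems 2.1--2.3 of \cite{er21} concern three tests, with the density of $F$ in a ball of
$\mathbb{L}_2$. Each asserts uniform consistency, an asymptotic level $\alpha$, and a normal
formula for $\beta$. We prove \eqref{uc} on the whole ball. The other two assertions are
false on the whole ball (Section \ref{example}), because a single cell can carry a fixed
share of the variance. We prove them whenever no cell does so, and show that this is exactly
when they hold for all $\alpha$. For the second test we also remove the assumption of
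\cite{er21} that there are $o(n^{2/3})$ cells or that the density of $G$ is bounded in
$\mathbb{L}_2$.

The argument in \cite{er21} splits the statistic into several parts, computes their moments
and those of the estimators, and adapts Hall's martingale proof \cite{hall}; the conditions
of the limit theorem are left to the reader to check. Plunkett and Park \cite{pp} prove
asymptotic normality of the first statistic under local alternatives, assuming that no cell
dominates in either sample. They condition Poisson variables on their sums, which requires a
trivariate limit theorem and equicontinuity of conditional characteristic functions. Cai, Ke
and Turner \cite{ckt} use martingales for a related statistic in a more general model.

We use Lindeberg's method \cite{lind}, applied to multilinear forms by Rotar' \cite{rotar}.
Approximation of statistics of this kind by Gaussian quadratic forms is not new: see Xu,
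Zhang and Wu \cite{xzw} for Pearson's one-sample statistic and Huang et al.\ \cite{hldg} for
$U$-statistics. Closest in method are Wang and Xu \cite{wx}, who study the diagonal-free
two-sample statistic of Chen and Qin \cite{cq} under a fourth moment condition that
indicators of small cells violate. Non-normal limits also appear in these papers. We use
none of their theorems.

Two choices make the proof short. We replace the observations by normal vectors with
\emph{independent coordinates}, so that the dependence between cells disappears in the same
step. We also normalize by noise plus signal, so that the hypothesis, near alternatives and
distant alternatives are handled together. The variance of the test statistic is never
computed, and no martingale or conditional limit theorem is needed. Sections
\ref{est}--\ref{norm} give the complete proof of the corrected theorems. Section \ref{heavy}
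treats the rest of the ball.

Below, $c$ and $C$ are positive constants that may change from line to line and do not
depend on $n$, $F$, $G$ or the cell. We write $u\asymp v$ if $c\le u/v\le C$. The Euclidean
norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\Rightarrow$
denotes convergence in law. The variables $Z_0,Z_1,\dots$ are independent standard normal,
$\Phi$ is their distribution function, and $\Phi(x_\alpha)=1-\alpha$ for $0<\alpha<1$.

\section{Main results}

\subsection{Setup}

The distributions, cells and weights may depend on $n$; we mostly omit this index. Partition
$[0,1]$ into intervals $I_1,\dots,I_m$ of lengths $p_1,\dots,p_m$, and choose weights $g_j$.
As in \cite{er21}, we assume
\begin{equation}\label{ass}
m\to\infty,\qquad m=o(n),\qquad a:=n/l\asymp1,\qquad mp_j\asymp1,\qquad g_j\asymp1 .
\end{equation}
The nuisance parameter $F$ belongs to the set $\Xi$ of distribution functions having a
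density $f$ with $\int_0^1f^2<C_0$, where $C_0$ is fixed. There is no restriction on $G$.

Let $r_j$ and $s_j$ be the probabilities of $I_j$ under $F$ and $G$, and let $\hat r_j$ and
$\hat s_j$ be the observed frequencies. Put $w_j=g_j/p_j\asymp m$. The chi-squared statistic
and the corresponding distance are
\[
\hat T=n\sum_j w_j(\hat r_j-\hat s_j)^2,\qquad M=M(F,G)=n\sum_j w_j(r_j-s_j)^2 .
\]
Define $\mu,\lambda,\hat\lambda\in\mathbb{R}^m$ by
\[
\mu_j=\sqrt{nw_j}\,(r_j-s_j),\qquad \lambda_j=w_j(r_j+as_j),\qquad
\hat\lambda_j=w_j(\hat r_j+a\hat s_j),
\]
so that $M=|\mu|^2$, and put
\[
\sigma^2=2|\lambda|^2,\qquad \hat\sigma^2=2|\hat\lambda|^2,\qquad
\sigma_1^2=\sigma^2+\sum_j\lambda_j\mu_j^2 .
\]
In \cite{er21} the quantities $\hat T,M,\sigma,\hat\sigma,\sigma_1$ are denoted
$T_{2n},M_{2n},\sigma_{2n},\hat\sigma_{2n},\sigma_{21n}$. For $g_j=mp_j$, that is $w_j=m$,
they are denoted $T_{1n},M_{1n},\sigma_{1n},\hat\sigma_{1n},\sigma_{11n}$.

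\subsection{Test statistics $T_{1n}$, $T_{2n}$ and $T_{3n}$}

The three tests have the form $K_{in}=\mathbf{1}\{\hat T-B_i>x_\alpha\hat\sigma\}$. In the
first, $w_j=m$ and $B_1=m(1+a)$. In the other two the weights are general and
\begin{align*}
B_2&=\sum_j w_j\bigl[(1-p_j)(\hat r_j+a\hat s_j)-(\hat r_j-p_j)^2-a(\hat s_j-p_j)^2\bigr],\\
B_3&=\sum_j w_j\bigl[(1-2p_j)(\hat r_j+a\hat s_j)+(1+a)p_j^2\bigr].
\end{align*}
Here $B_2$ is the plug-in estimator $\hat e_n$ of the bias. The term $B_3$ is the diagonal
part $W_n$ of $\hat T$ written in terms of the functions $\mathbf{1}_{I_j}-p_j$, and
$\hat T-B_3$ is the statistic $T_{3n}$.\footnote{We correct two misprints in \cite{er21}. The
term $W_n$ is normalized as in Section 3.1 there, not as in Section 2.1. In Theorem 2.2
there, $M_{1n}$ is read as $M_{2n}$.}

For an arbitrary sequence $c_n\to0$ put
\[
\Xi_n=\{F\in\Xi:\ \max_j r_j\le c_nm^{-1/2}\}.
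\]

\begin{theorem}\label{t1}
Assume \eqref{ass}, and let $K_n$ be any of $K_{1n},K_{2n},K_{3n}$. Uniformly in $F\in\Xi_n$
and $G\in\Im$, we have $\alpha(K_n,F)=\alpha+o(1)$ and
\begin{equation}\label{main}
\beta(K_n,F,G)=\Phi\bigl(\sigma_1^{-1}(\sigma x_\alpha-M)\bigr)+o(1).
\end{equation}
If $\liminf m^{-1/2}b_n>0$, then the sets $\{(F,G)\in\Xi_n\times\Im:M\ge b_n\}$ are uniformly
consistent.
\end{theorem}

Since \eqref{main} is uniform, one may take the supremum of both sides over a set of
alternatives. With a suitable $c_n$, the theorem covers every fixed $F\in\Xi$, because
$r_j^2\le p_j\int_{I_j}f^2$ and $\max_j\int_{I_j}f^2\to0$. It also covers all $F\in\Xi$ with
$\sup f=o(m^{1/2})$. The latter condition is introduced in \cite[Section 2.1]{er21} to
simplify the variance, but is not imposed in the theorems there.

\subsection{Arbitrary nuisance parameters in $\Xi$}

In general, the normal law has to be replaced by the law of
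\[
Q=\sum_{j=1}^m\bigl[(\mu_j+\lambda_j^{1/2}Z_j)^2-\lambda_j\bigr].
\]

\begin{theorem}\label{t2}
Assume \eqref{ass}, and let $K_n$ be any of $K_{1n},K_{2n},K_{3n}$.
\begin{enumerate}
\item[(i)] Uniformly in $F\in\Xi$ and $G\in\Im$, we have
$\beta(K_n,F,G)=\PP(Q\le x_\alpha\sigma)+o(1)$.
\item[(ii)] Nonempty sets $\Psi_n\subset\Xi\times\Im$ are uniformly consistent if and only if
\[
\liminf_{n\to\infty}\ m^{-1/2}\inf_{(F,G)\in\Psi_n}M(F,G)>0 .
\]
\item[(iii)] For a sequence $F_n\in\Xi$, we have $\alpha(K_n,F_n)\to\alpha$ for every
$\alpha\in(0,1)$ if and only if $m^{1/2}\max_jr_j\to0$.
\end{enumerate}
\end{theorem}

By (iii), the restriction to $\Xi_n$ in Theorem \ref{t1} cannot be weakened.

\section{Proof of Theorems}

To prove a uniform statement it is enough to consider an arbitrary sequence of pairs
$(F,G)\in\Xi\times\Im$ and to show that every subsequence has a further subsequence along
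which the statement holds. We fix such a sequence and put
\[
D=m^{1/2}+M .
\]

\subsection{Estimators of bias and variance}\label{est}

Let $\lambda^0_j=(1+a)w_jr_j$ be the value of $\lambda_j$ when $G=F$. From
$r_j^2\le p_j\int_{I_j}f^2$ we get $|\lambda^0|^2\le Cm$. Moreover,
$\lambda_j-\lambda_j^0=-a(w_j/n)^{1/2}\mu_j$ and
$m^{1/2}|\lambda|\ge\sum_j\lambda_j\ge cm$. Hence
\begin{equation}\label{b1}
|\lambda-\lambda^0|^2\le CmM/n,\qquad cm\le\sigma^2\le Cm(1+M/n).
\end{equation}
In particular,
\begin{equation}\label{b2}
\sigma^2\le C(m+M)\le CD^2,\qquad \sigma^2/m=o(D).
\end{equation}

\begin{lemma}\label{l1}
We have $\E|\hat\sigma-\sigma|=o(D)$ and $\E|B_i-\sum_j\hat\lambda_j|=o(D)$ for $i=1,2,3$.
\end{lemma}

\begin{proof}
By the triangle inequality,
\[
\E(\hat\sigma-\sigma)^2\le2\,\E|\hat\lambda-\lambda|^2
\le2\sum_jw_j^2\Bigl(\frac{r_j}{n}+\frac{a^2s_j}{l}\Bigr)\le\frac{Cm^2}{n}=o(m).
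\]
Next, $B_1=\sum_j\hat\lambda_j$, and for $i=2,3$ the definitions give
\[
\Bigl|B_i-\sum_j\hat\lambda_j\Bigr|\le Cm\sum_j(p_j^2+\hat r_j^2+\hat s_j^2)
\le C(1+\hat\sigma^2/m).
\]
Since $\E\hat\sigma^2\le2\sigma^2+o(m)$, the right side has expectation $o(D)$ by \eqref{b2}.
\end{proof}

Thus all three tests are governed by the one statistic $U=\hat T-\sum_j\hat\lambda_j$.

\subsection{Replacement by normal vectors}

\begin{lemma}\label{l2}
For every real $t$, we have $\E e^{\ii tU/D}-\E e^{\ii tQ/D}\to0$.
\end{lemma}

\begin{proof}
Let $\mathbf{e}_1,\dots,\mathbf{e}_m$ be the standard basis of $\mathbb{R}^m$, and let
$N=n+l$. Encode the observations as independent vectors
\[
\xi_k=\sqrt{w_j/n}\;\mathbf{e}_j\ \text{ if }X_k\in I_j,\qquad
\xi_{n+k}=-a\sqrt{w_j/n}\;\mathbf{e}_j\ \text{ if }Y_k\in I_j .
\]
For large $n$ we have $|\xi_k|\le1$ for all $k$. Since $\hat T=|\sum_k\xi_k|^2$ and
$\sum_j\hat\lambda_j=\sum_k|\xi_k|^2$, we have $U=\Gamma(\xi_1,\dots,\xi_N)$, where
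\[
\Gamma(z_1,\dots,z_N)=\Bigl|\sum_kz_k\Bigr|^2-\sum_k|z_k|^2
=\sum_{k\ne k'}\langle z_k,z_{k'}\rangle .
\]
Put $u_k=\E\xi_k$ and $q_{kj}=\E\xi_{kj}^2$. Then $\sum_ku_k=\mu$, $\sum_kq_{kj}=\lambda_j$,
$q_{kj}\le C\lambda_j/n$, and
\begin{equation}\label{b3}
\sum_k|u_k|^2=\sum_jw_j(r_j^2+as_j^2)\le C\sigma^2/m=o(D).
\end{equation}
Let $\zeta_1,\dots,\zeta_N$ be normal vectors, independent of each other and of the data,
where $\zeta_k$ has mean $u_k$ and covariance matrix $\mathrm{diag}(q_{k1},\dots,q_{km})$.
Put $U^*=\Gamma(\zeta_1,\dots,\zeta_N)$.

The variable $|\sum_k\zeta_k|^2-\sum_j\lambda_j$ has the law of $Q$. It differs from $U^*$ by
$\sum_k|\zeta_k|^2-\sum_j\lambda_j$, which has mean $\sum_k|u_k|^2=o(D)$ and variance
\[
\sum_{k,j}(2q_{kj}^2+4q_{kj}u_{kj}^2)\le6\sum_{k,j}q_{kj}^2\le C\sigma^2/n=o(D^2).
\]
It therefore suffices to compare $U$ with $U^*$.

Fix $y\in\mathbb{R}^m$, and put $A=\langle y,\xi_k\rangle$ and $A'=\langle y,\zeta_k\rangle$.
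Both have mean $\langle y,u_k\rangle$. The vector $\xi_k$ has only one nonzero coordinate, so
\begin{equation}\label{one}
\E A^2=\sum_jq_{kj}y_j^2=\Var A',\qquad \E|A|^3\le\sum_jq_{kj}|y_j|^3 .
\end{equation}
Thus the second moments of $A$ and $A'$ differ by $\langle y,u_k\rangle^2$. Also, $A'$ is
normal with second moment at most $2\E A^2$, so $\E|A'|^3\le C(\E A^2)^{3/2}\le C\E|A|^3$.

Now replace $\xi_k$ by $\zeta_k$ for $k=1,\dots,N$ in turn. At step $k$, the form $\Gamma$
equals $R_k+2\langle S_k,z\rangle$ as a function of its $k$th argument $z$. Here
\[
S_k=\zeta_1+\dots+\zeta_{k-1}+\xi_{k+1}+\dots+\xi_N,
\]
and $(R_k,S_k)$ is independent of $(\xi_k,\zeta_k)$. Condition on $(R_k,S_k)$, take $y=S_k$
above, and use $|e^{\ii v}-1-\ii v+v^2/2|\le|v|^3$. With $C_t=C(t^2+|t|^3)$, this gives
\begin{equation}\label{lind}
\bigl|\E e^{\ii tU/D}-\E e^{\ii tU^*/D}\bigr|
\le\frac{C_t}{D^2}\sum_k\E\langle S_k,u_k\rangle^2
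+\frac{C_t}{D^3}\sum_{k,j}q_{kj}\,\E|S_{kj}|^3 .
\end{equation}

We have $\E S_k=\mu-u_k$, and
$\Var\langle S_k,y\rangle\le\sum_j\lambda_jy_j^2\le\sigma|y|^2$ by \eqref{one}. Hence
\[
\E\langle S_k,u_k\rangle^2\le(2M+2+\sigma)|u_k|^2\le CD|u_k|^2 ,
\]
and the first sum in \eqref{lind} is $o(D^2)$ by \eqref{b3}.

The variable $S_{kj}-\E S_{kj}$ has variance at most $\lambda_j$. It is a sum of independent
centered terms, each either normal or bounded by $1$ in modulus, so the fourth cumulant of
each term is at most its variance. Therefore
$\E(S_{kj}-\E S_{kj})^4\le3\lambda_j^2+\lambda_j$. Together with $|\E S_{kj}|\le|\mu_j|+1$,
this gives $\E|S_{kj}|^3\le Ch_j^{3/2}$, where $h_j=1+\lambda_j+\mu_j^2$. Since
$|h|\le m^{1/2}+\sigma+M\le CD$, the second sum in \eqref{lind} is at most
\[
C\sum_j\lambda_jh_j^{3/2}\le C\sum_jh_j^{5/2}\le C|h|^{5/2}\le CD^{5/2}=o(D^3).\qedhere
\]
\end{proof}

The test $K_{in}$ accepts when $(\hat T-B_i-x_\alpha\hat\sigma)/D\le0$. By Lemma \ref{l1},
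this ratio differs from $(U-x_\alpha\sigma)/D$ by a term tending to zero in probability. So
Lemma \ref{l2} and L\'evy's continuity theorem give, along any subsequence,
\begin{equation}\label{tr}
\begin{gathered}
\text{if }\ (Q-x_\alpha\sigma)/D\Rightarrow V\ \text{ and }\ \PP(V=0)=0,\\
\text{then }\ \beta(K_n,F,G)\to\PP(V\le0).
\end{gathered}
\end{equation}

\subsection{Asymptotic normality. Proof of Theorem \ref{t1}}\label{norm}

Write $Q=M+L+Q_0$, where $L=2\sum_j\mu_j\lambda_j^{1/2}Z_j$ and
$Q_0=\sum_j\lambda_j(Z_j^2-1)$. Then
\begin{equation}\label{var}
\E Q_0^2=\sigma^2,\qquad
\E L^2=4(\sigma_1^2-\sigma^2)\le4M\max_j\lambda_j\le4M\sigma .
\end{equation}
After passing to a subsequence, we are in one of two cases.

\emph{Distant alternatives: $m^{-1/2}M\to\infty$.} Here $M/D\to1$, and \eqref{b2} and
\eqref{var} give $\sigma\le\sigma_1=o(M)$. Hence $(Q-x_\alpha\sigma)/D\to1$ in probability,
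and $\beta(K_n,F,G)\to0$ by \eqref{tr}. The right side of \eqref{main} also tends to zero.

\emph{Near alternatives: $M=O(m^{1/2})$.} By \eqref{b1},
\begin{equation}\label{near}
\sigma\asymp D\asymp m^{1/2},\qquad |\lambda-\lambda^0|=o(\sigma).
\end{equation}
We may assume that $\sigma/D$ converges and that $M/\sigma\to b\in[0,\infty)$. We now use,
for the first time, that $F\in\Xi_n$. With \eqref{near} it gives
$\max_j\lambda_j=o(\sigma)$. Then $\sum_j\lambda_j^3=o(\sigma^3)$, so
$Q_0/\sigma\Rightarrow Z_0$ by Lyapunov's theorem. By \eqref{var}, $L/\sigma\to0$ in
probability and $\sigma_1/\sigma\to1$. Thus $Q/\sigma\Rightarrow Z_0+b$, and by \eqref{tr}
both sides of \eqref{main} tend to $\Phi(x_\alpha-b)$.

This proves \eqref{main}. Taking $G=F$ gives $\alpha(K_n,F)\to\alpha$. If $M\ge b_n$, then
the limit of $\beta(K_n,F,G)$ is either $0$ or $\Phi(x_\alpha-b)$ with $b>0$. Both are less
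than $1-\alpha$, which proves uniform consistency.\qed

\subsection{Heavy cells. Proof of Theorem \ref{t2}}\label{heavy}

The argument for distant alternatives did not use $F\in\Xi_n$, and it shows that both sides
in (i) tend to zero. Consider near alternatives. As before, \eqref{near} holds, and we may
assume that $\sigma/D$ converges and $M/\sigma\to b$.

Call a cell heavy if $\lambda_j>m^{1/4}$, and light otherwise. The sum of $\lambda_j$ over
heavy cells is at most $m^{-1/4}|\lambda|^2=o(m)$. So the sum of $\lambda_j$ over light cells
is at least $cm$, and by the Cauchy--Schwarz inequality so is the sum of $\lambda_j^2$. By
Lyapunov's theorem, along a subsequence the light part of $Q_0/\sigma$ has a nondegenerate
normal limit. The heavy part is independent of it and is tight. Hence, along a further
subsequence, $Q_0/\sigma$ converges to a law with a normal component. The distribution
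function $H$ of this law is continuous and strictly increasing.

The characteristic function of the noncentral chi-squared law gives
\[
\E e^{\ii tQ}=\E e^{\ii tQ_0}\prod_{j:\,\lambda_j>0}
\exp\Bigl\{\frac{\mu_j^2}{2\lambda_j}\Bigl(\frac1{1-2\ii t\lambda_j}-1\Bigr)\Bigr\};
\]
note that $\lambda_j=0$ implies $\mu_j=0$. The $j$th factor is the characteristic function of
a compound Poisson variable with exponential jumps, having mean $\mu_j^2$ and variance
$4\lambda_j\mu_j^2$ (a classical representation, see \cite{siegel}). Thus $Q$ has the law of
$Q_0+J$, where $J\ge0$ is independent of $Q_0$, $\E J=M$ and $\Var J\le4M\sigma$. The second
moments of $J/\sigma$ are bounded, so along a subsequence $J/\sigma\Rightarrow J_\infty\ge0$
with $\E J_\infty=b$. The limit of $Q/\sigma$ has the continuous distribution function
$x\mapsto\E H(x-J_\infty)$. Now \eqref{tr} gives
\begin{equation}\label{lim}
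\lim\beta(K_n,F,G)=\lim\PP(Q\le x_\alpha\sigma)=\E H(x_\alpha-J_\infty),
\end{equation}
which proves (i).

Replacing $G$ by $F$ changes $\sigma$, and changes $Q_0$ in $\mathbb{L}_2$-norm, by at most
$\sqrt2\,|\lambda-\lambda^0|=o(\sigma)$. So the pairs $(F,F)$ have the same $H$, and
$\alpha(K_n,F)\to1-H(x_\alpha)$. Consequently
\[
\alpha(K_n,F)+\beta(K_n,F,G)\to1-\E\bigl[H(x_\alpha)-H(x_\alpha-J_\infty)\bigr].
\]
Since $H$ is strictly increasing, this limit is less than $1$ if $b>0$ and equals $1$ if
$b=0$. For distant alternatives, $\beta(K_n,F,G)\to0$, while \eqref{lim} applied to $(F,F)$
gives $\alpha(K_n,F)\to1-H(x_\alpha)<1$ along a subsequence. This proves (ii).

Sufficiency in (iii) follows from Theorem \ref{t1}. Conversely, take $G=F$ and suppose that
$\alpha(K_n,F)\to\alpha$ for every $\alpha$. Then $Q_0/\sigma\Rightarrow Z_0$ by (i). Since
$\E Q_0^4=3\sigma^4+48\sum_j\lambda_j^4\le15\sigma^4$, the third moments converge too:
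$8\sigma^{-3}\sum_j\lambda_j^3=\E(Q_0/\sigma)^3\to0$. Hence
$\max_j\lambda_j=o(m^{1/2})$, that is, $m^{1/2}\max_jr_j\to0$.\qed

\subsection{An example}\label{example}

Take $p_j=1/m$ and $g_j=1$. For $\kappa>0$ let $F$ have the density
\[
f=1-\kappa m^{-1/2}+\kappa m^{1/2}\mathbf{1}_{I_1}.
\]
Then $\int_0^1f^2<1+\kappa^2$ and $m^{1/2}r_1\to\kappa$. So for every $C_0>1$ the set $\Xi$
contains a sequence that violates the condition in Theorem \ref{t2}(iii). Under the
hypothesis,
\[
Q_0/\sigma\Rightarrow\frac{\sqrt2\,Z_0+\kappa(Z_1^2-1)}{\sqrt{2(1+\kappa^2)}} .
\]
For large $\kappa$ the limiting type I error probability is close to
$\PP(Z_1^2>1+\sqrt2\,x_\alpha)$. This is about $0.068$ for $\alpha=0.05$ and about $0.317$
for $\alpha=1/2$.

Fix such a $\kappa$ and take $\alpha=1/2$, so that $H(0)>1/2$. Given $b>0$, mix $F$ with the
uniform law on $I_2$ to obtain $G$ with $M/\sigma\to b$. For small $b$, Markov's inequality
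for $J_\infty$ and the continuity of $H$ show that the limit \eqref{lim} exceeds $1/2$. So on
the whole of $\Xi$ formula \eqref{main} fails, and the actual level $\alpha(K_n,F)$ in
\eqref{uc} cannot be replaced by the nominal level $\alpha$.

\end{document}
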